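# COMBINING INDEPENDENT ATTRIBUTES FASTER THAN THE PRODUCT CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge about an unknown expression can be written as a grammar with several independent synthesized attributes over finite domains. If there are $N$ vectors of attribute values and each production has at most two nonterminals on its right-hand side, the usual product construction examines up to $N^2$ pairs of vectors. We show that this exponent is not optimal. For arbitrary attribute tables, a shallowest consistent hypothesis can be found in shared form, or shown not to exist, in deterministic time $N^{1.82}$, up to a factor polynomial in the sizes of the grammar and of the individual domains. For bounded integer arithmetic with at least three values the exponent is $3/2+\varepsilon$. Two attributes already allow a saving: intersection emptiness and inclusion for two deterministic $n$-state bottom-up automata on binary trees over a fixed alphabet can be decided in time $O(n^{3.8})$ instead of $O(n^4)$. For unambiguous grammars we also enumerate all hypotheses after a subquadratic setup, paying an extra $N^\delta$ per step for any fixed $\delta>0$.

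## 1 Introduction

Search for an unknown formula becomes shorter when it visits only the formulas that agree with what is already known. Bārzdiņš and Sarkans [1] showed how to arrange this. Each piece of knowledge, such as an input/output example, a bound on the number of operators or a rule about dimensions, becomes a synthesized attribute of a grammar. After a setup phase, their algorithm lists exactly the formulas that the grammar accepts.

Suppose, for instance, that $F(3,4)=5$ and $F(2,1)=3$, and that all intermediate results lie in $[1..10]$. With $\circ$ ranging over $+,-,*,/$, this knowledge is expressed by two attributes:

| Productions | First attribute | Second attribute | Conditions |
|---|---|---|---|
| $S\leftarrow E$ | $a_S\leftarrow a_E$ | $b_S\leftarrow b_E$ | $a_S=5,\ b_S=3$ |
| $E\leftarrow(E\circ E)$ | $a_E\leftarrow a_{E_1}\circ a_{E_2}$ | $b_E\leftarrow b_{E_1}\circ b_{E_2}$ | |
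| $E\leftarrow x$ | $a_E\leftarrow3$ | $b_E\leftarrow2$ | |
| $E\leftarrow y$ | $a_E\leftarrow4$ | $b_E\leftarrow1$ | |

The bottleneck is the setup, whose cost in [1, Corollary 3] is the product of the table sizes of the separate attributes. For $k$ attributes with $n$ values each there are $N=n^k$ value vectors, and one binary operation may contribute $N^2$ table entries. In [1] this cost is reduced only when one attribute is monotonic.

The question of this article is whether the product can be avoided for arbitrary tables. We obtain the following bounds, omitting factors polynomial in $n$ and in the size of the grammar. The first three concern productions with at most two nonterminals on the right-hand side.

- Reachable value vectors and their shallowest inference trees can be found in time $N^{1.82}$ (Theorem 1).
- The exponent $2k$ in $n^{2k}$ can be lowered for every fixed $k\ge2$, with no omitted power of $n$ (Theorem 7).
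- For a class of tables that includes the arithmetic above, time $N^{3/2+\varepsilon}$ suffices (Theorem 8).
- For productions with $r\ge3$ nonterminals, $N^r$ can be replaced by $N^{\lambda}$ with $\lambda<\min(0.91r,(r+3)/2)$ (Theorem 9).

Theorem 10 applies these results to enumeration. Section 3 shows that an exponent below $3/2$ would give a truly subcubic algorithm for context-free reachability.

The method of [1] continues [2] and reappears in synthesis with tree automata [3]. The product construction is the standard algorithm for intersecting such automata [4], and the inclusion test of [5] also takes time proportional to the product of their sizes. We know of no earlier improvement of the exponent $2k$. An exponent $o(k)$ is impossible [6]. Chistikov and Rino [7] recently improved the product construction for dense nondeterministic automata on words.

The closest work concerns a *single* application of a coordinatewise operation to two given sets of vectors. Improving on Esmer et al. [8], Brand, Curticapean, Li and Pratt [9] perform it in time $N^{1.582}$ by an argument of Strassen [10], which we restate as Lemma 4. This suffices for shallow trees. In general, however, the setup needs on the order of $N$ dependent rounds, and repeating their algorithm is slower than the product construction. Our main contribution is a subquadratic bound that does not depend on the number of rounds.

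We use several other known ideas. Periodic recomputation with corrections in between comes from dynamic algebraic algorithms [11], and treating coordinates in stages goes back to Yates (see [9]). The degree coordinate in Theorem 8 comes from fast subset convolution [12]. Theorem 9 adapts the circuit construction of Brand et al. [13] to fixed points. The queue in Theorem 10 follows [1] and Lawler [14].

## 2 Main Theorems

A grammar $G$ has $k$ independent synthesized attributes with finite domains $D_1,\dots,D_k$, each of size at least 2. We put
$$X=D_1\times\dots\times D_k,\qquad N=|X|,\qquad n=\max_j|D_j|.$$
The *rank* of a production is the number of nonterminal occurrences on its right-hand side. A production of rank $r$ has partial functions $f_j:D_j^r\to D_j$, called its *tables*. Its *operation* $f=f_1\times\dots\times f_k$ acts coordinatewise on $X^r$ and is defined when every coordinate is defined.

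Constants attached to terminals are substituted into the tables. A condition on an attribute is expressed by removing the entries that violate it. An inference tree is *acceptable* if its value is defined. The grammar is *unambiguous* if every word has at most one acceptable tree from the start symbol.

By $\|G\|$ we denote the length of the description of $G$, in which table sizes are added. By $p$ we denote the number of nonterminals plus the number of productions of positive rank.

A pair $\langle Z,c\rangle$ is *reachable* if some acceptable tree with root $Z$ has value $c\in X$. Its *weight* is the least depth of such a tree. An *alternative* of this pair is a production for $Z$, with nonterminals $Y_1,\dots,Y_r$, together with reachable pairs $\langle Y_t,a^t\rangle$, its *children*, such that $f(a^1,\dots,a^r)=c$. An alternative is *minimal* if its children all have smaller weight than $\langle Z,c\rangle$.

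The *setup problem* is to find every reachable pair, its weight and one minimal alternative. A solution tells whether any hypothesis agrees with the knowledge. It also represents, with shared subtrees, a shallowest tree for each reachable pair.

Algorithms are deterministic RAM algorithms with words of $O(\log(N\|G\|))$ bits. Fix $2<\omega<3$ such that $q\times q$ matrices with $O(\log q)$-bit integer entries can be multiplied in time $O(q^\omega)$. Put $\alpha=2\omega/3$, let $\theta$ be the positive root of
$$\theta^2+(2-\alpha)\theta=1,$$
and put $\sigma=1+\theta$. Then $1/2<\theta<1$. Unless stated otherwise, numerical bounds use $\omega=2.372$ [15], which gives $\sigma<1.813$. We write $[m]=\{0,\dots,m-1\}$.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C$ and an algorithm that solves the setup problem for grammars with productions of rank at most 2 in time $O(\|G\|+p\,n^CN^{\sigma+\varepsilon})$.*

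*Proof.* We first isolate the work done for one production. A *saturator* for a partial binary operation $f$ on a set $X$ maintains sets $B$ and $U$, initially $B=\emptyset$ and $U=X$. It executes three commands:

- Insert$(b)$ adds $b$ to $B$.
- Delete$(c)$ removes $c$ from $U$, if it is there.
- Saturate$(a)$ finds every $c\in U$ of the form $f(a,b)$ with $b\in B$, reports it together with one such $b$, and removes it from $U$.

Each command is issued at most once for each element, and may depend on earlier answers. We say that $f$ *has cost* $T\ge|X|$ if some saturator handles every command sequence in total time $O(T)$, including initialization.

**Lemma 2.** *Suppose that for every production of rank 2, both its operation $f$ and the transposed operation $(a,b)\mapsto f(b,a)$ have cost $T$. Then the setup problem can be solved in time $O(\|G\|+p(T+kN))$.*

*Proof.* Keep both saturators for each such production, and a first-in first-out queue. To *discover* a pair $\langle Z,c\rangle$ not seen before, record a level and an alternative for it, append it to the queue, and send Delete$(c)$ to the saturators of all productions for $Z$.

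*Initial step.* Discover at level 1 the pairs given by productions of rank 0.

*Iterative step.* Take the first pair $\langle Y,a\rangle$ from the queue, and let $d$ be its level. Insert $a$ into every saturator whose second argument belongs to $Y$. Then call Saturate$(a)$ in every saturator whose first argument belongs to $Y$, and apply to $a$ every production of rank 1 whose argument is $Y$. Discover the new results at level $d+1$.

Levels in the queue never decrease. A pair discovered at level $d$ has an acceptable tree of depth at most $d$. Conversely, consider a pair of weight $d>1$. By induction, the children of one of its minimal alternatives are discovered at levels below $d$. By the time the last of them has been processed, the pair is discovered at a level at most $d$. Hence levels equal weights, and the recorded alternatives are minimal. Each pair is processed once, which gives the time bound. □

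**Lemma 3.** *Let $f$ be a partial binary operation on $X$.*

*(a) If the graph of $f$ is the union of the graphs of $t$ operations on $X$, each of cost $T$, then $f$ has cost $tT$.*

*(b) If $f=g\times f'$, where $g$ is given by a list of $t$ entries and $f'$ has cost $T$, then $f$ has cost $tT+|X|$.*

*(c) If $f(a,b)=\gamma(f'(\varphi(a),\psi(b)))$, where $\varphi,\psi,\gamma$ are tabulated partial injections and $f'$ has cost $T$, then $f$ has cost $T+|X|$.*

*Proof.* For (a), pass every command to all $t$ saturators.

For (b), keep a saturator for $f'$ for each entry $g(x,y)=z$. It receives the Saturate commands with first component $x$, the insertions with first component $y$, and the deletions with first component $z$. In both constructions, an element reported by one copy is deleted from the other relevant copies before they are used again.

For (c), first delete everything outside the domain of $\gamma$. Then translate commands and answers, ignoring commands that have no translation. □

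We will group the attributes into a constant number $L\ge2$ of *blocks*. The size of a block is the product of its domain sizes. Add the attributes one at a time, always to a currently smallest block. That block has size at most $N^{1/L}$ before the addition, so the largest final size $m$ satisfies
$$m\le nN^{1/L}.\tag{1}$$
We tabulate the operation on each block and pad the blocks with unused values. By Lemma 3(c) we may now work with $f=f_1\times\dots\times f_L$ on $[m]^L$. Put $M=m^L$.

**Lemma 4** ([10], [9]). *Let $\ell$ be constant, and let $R_1,\dots,R_\ell\subseteq[m]^3$ have at most $m^2$ elements each. Given 0/1 arrays $y,z$ on $[m]^\ell$, all the sums*
$$x(a)=\sum_{b,c\,:\ (a_i,b_i,c_i)\in R_i\text{ for all }i}y(b)z(c)\tag{2}$$
*can be computed in time $O(m^{\alpha\ell+4})$.*

*Proof.* After grouping and padding there are three coordinates of size $q=m^{\lceil\ell/3\rceil}$, with relations $R_1,R_2,R_3$ of at most $q^2$ triples each. Form the $q^2\times q^2$ matrices
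$$P[(a_3,b_2),(b_1,c_3)]=\sum_{b_3:(a_3,b_3,c_3)\in R_3}y(b_1,b_2,b_3),$$
$$P'[(b_1,c_3),(a_1,c_2)]=\sum_{c_1:(a_1,b_1,c_1)\in R_1}z(c_1,c_2,c_3).$$
Expanding their product gives
$$x(a)=\sum_{b_2,c_2:(a_2,b_2,c_2)\in R_2}(PP')[(a_3,b_2),(a_1,c_2)].$$
The multiplication takes time $O(q^{2\omega})$ and the rest takes $O(q^4)$. Finally, $q^{2\omega}\le m^{\alpha(\ell+2)}\le m^{\alpha\ell+4}$. □

The *fibres* of $f_i$ are the sets $F_i(a,c)=\{b:f_i(a,b)=c\}$. We will build one saturator for large fibres and another for small ones.

Fix $j\le L/2$ and put $J=\{1,\dots,j\}$ and $I=\{j+1,\dots,L\}$. Subscripts $I$ and $J$ denote restriction to these blocks, and $M_I=m^{L-j}$. Both saturators maintain the table
$$W[a_I,c_I,b_J]=\bigl|\{b_I:(b_J,b_I)\in B,\ f_I(a_I,b_I)=c_I\}\bigr|.$$
It has $MM_I$ entries. An insertion changes at most one entry for each $a_I$, so the table takes total time $O(MM_I)$.

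**Lemma 5.** *If every nonempty fibre of $f_I$ has at least $s$ elements, then $f$ has cost $MM_I+M^2/s$.*

*Proof.* For each $a_I$ keep a list of the pairs $(c_I,b_J)$ with $W[a_I,c_I,b_J]>0$, each with one witness $b_I$. For fixed $a_I$ the fibres are disjoint, so at most $M_I/s$ values $c_I$ occur. The list therefore has at most $M/s$ elements.

To execute Saturate$(a)$, scan the list of $a_I$. Report and remove $(f_J(a_J,b_J),c_I)$ whenever it is defined and lies in $U$. There are at most $M$ scans. □

**Lemma 6.** *Suppose that for $i\in J$ all fibres of $f_i$ have fewer than $2s_i$ elements, where $s_i\ge1$, and put $s_J=\prod_{i\in J}s_i$. Let $\beta\ge1$. Suppose also that for $0\le h\le j$ the sums (2) for the graphs of $f_{h+1},\dots,f_L$ can be computed in time $O(\tau_h)$, where $\tau_h=m^{\beta(L-h)+4}$. Then $f$ has cost*
$$MM_I+m^{5/2}M^{1+\beta/2}\sqrt{s_J}.$$

*Proof.* A *cell* of level $h\le j$ is a pair of prefixes $u,v\in[m]^h$. There are $O(M)$ cells. Write $f_{>h}=f_{h+1}\times\dots\times f_L$, and for $a'\in[m]^{L-h}$ define
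$$Q_{u,v}(a')=\bigl|\{b':ub'\in B,\ vf_{>h}(a',b')\in U\}\bigr|,$$
where juxtaposition means concatenation.

*Finding a new element.* To execute Saturate$(a)$, evaluate the count for $a$ in the unique cell of level 0. If it is zero, the command is finished. Otherwise use the identity
$$Q_{u,v}(a_{>h})=\sum_xQ_{ux,\ vf_{h+1}(a_{h+1},x)}(a_{>h+1}),$$
where $x$ ranges over the values for which $f_{h+1}(a_{h+1},x)$ is defined. With at most $m$ evaluations we pass from a positive count at level $h$ to a positive count at level $h+1$. At level $j$ we try all $M_I$ suffixes and obtain $b\in B$ with $f(a,b)\in U$. We report and remove this element, and search again.

Every search either removes an element or finishes a command, so there are at most $2M$ searches. Thus each level has at most $2Mm$ evaluations, and trying suffixes takes total time $O(MM_I)$.

*Evaluating a count.* Each cell stores a *snapshot*: all its counts at some earlier moment. The initial snapshot is identically zero and needs no array. For every prefix we keep chronological lists of the insertions and removals having that prefix, and each cell remembers the positions of its snapshot in the two lists that concern it. We also record the removal time of every element.

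Let $B^{\rm old},U^{\rm old}$ be the sets at the time of the snapshot. Let $\Delta B$ consist of the $b'$ such that $ub'$ has been inserted since, and $\Delta U$ of the $c'$ such that $vc'$ has been removed since. Replacing first $B^{\rm old}$ by $B$, and then $U^{\rm old}$ by $U$, gives
$$\begin{aligned}
Q_{u,v}(a')=Q^{\rm old}_{u,v}(a')&+\bigl|\{b'\in\Delta B:vf_{>h}(a',b')\in U^{\rm old}\}\bigr|\\
&-\sum_{c'\in\Delta U}\ \sum_xW[a'_I,c'_I,ux].
\end{aligned}\tag{3}$$
Here $x$ ranges over $\prod_{h<i\le j}F_i(a'_i,c'_i)$, with coordinates keeping their original numbers. The inner sum counts exactly the $b'$ with $ub'\in B$ and $f_{>h}(a',b')=c'$. It has at most $2^Ls_J$ terms. With the fibres listed in advance, (3) takes time $O(1+ds_J)$, where $d=|\Delta B|+|\Delta U|$.

Each cell also has a meter, initially zero. At an evaluation we first add $ds_J$ to the meter. If the meter is at most $\tau_h$, we use (3). Otherwise we compute a new snapshot in time $O(\tau_h)$, read the answer from it, and reset the meter.

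*Total time.* The snapshots divide the history of a cell into periods. Let period $e$ contain $g_e$ evaluations, including the one that ends it, and $d_e$ changes concerning the cell. Its final meter reading $w_e$ is at most $g_ed_es_J$. Whether or not the period ends in a new snapshot, its work is
$$O\bigl(g_e+\min(w_e,\tau_h)\bigr)=O\bigl(g_e+\sqrt{g_ed_es_J\tau_h}\bigr).$$
Sum over all periods of all cells of level $h$. We have $\sum g_e\le2Mm$. There are $m^{2h}$ cells, each with at most $2m^{L-h}$ changes, so $\sum d_e\le2Mm^h$. By the Cauchy–Schwarz inequality the work at this level is
$$O\Bigl(Mm+M\sqrt{s_J\,m^{h+1}\tau_h}\Bigr).$$
Since $\beta\ge1$, we have $m^h\tau_h\le m^4M^\beta$. The number of levels is constant, and the lemma follows. □

We can now complete the proof of the theorem. Divide the entries of each $f_i$ into at most $1+\log_2m$ classes, according to the interval $[2^t,2^{t+1})$ that contains the size of their fibre. Choosing one class in every block divides $f$ into $(1+\log_2m)^L=O(\sqrt m)$ product operations. In each of them the nonempty fibres of block $i$ have sizes in an interval $[s_i,2s_i)$.

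Consider one such operation and order its blocks so that $s_1\le\dots\le s_L$. Take $j=\lfloor(1-\theta)L\rfloor$ and put $s_I=\prod_{i\in I}s_i$. Then
$$M_I\le mM^\theta,\qquad s_J\le s_I^{\,j/(L-j)}\le s_I^{(1-\theta)/\theta}.$$

If $s_I\ge M^{1-\theta}$, Lemma 5 gives cost $mM^{1+\theta}$.

Otherwise $s_J\le M^{(1-\theta)^2/\theta}$. By Lemma 4 we may apply Lemma 6 with $\beta=\alpha$. The equation defining $\theta$ says that $\alpha+(1-\theta)^2/\theta=2\theta$, so the cost is $m^{5/2}M^{1+\theta}$.

By Lemma 3(a) and (1), the whole operation has cost
$$m^3M^\sigma\le n^{3+\sigma L}N^{\sigma+3/L}.$$
The same argument applies to the transposed operation. Choose $L\ge3/\varepsilon$ and use Lemma 2. □

The factor $n^C$ makes Theorem 1 useful only when there are many attributes. The next theorem covers small $k$.

**Theorem 7.** *For every fixed $k\ge2$, the setup problem for grammars with productions of rank at most 2 can be solved in time*
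$$O\bigl(\|G\|+p\,n^{2k-(1-\omega/3)\lfloor k/2\rfloor}\bigr).$$
*For $k=2$ this is $O(\|G\|+p\,n^{3.8})$.*

*Proof.* Form two blocks of $\lfloor k/2\rfloor$ attributes, padded to size $m=n^{\lfloor k/2\rfloor}$. If $k$ is odd, the remaining attribute contributes a factor of at most $n^2$ by Lemma 3(b). It is therefore enough to show that $f_1\times f_2$ has cost $m^{3+\omega/3}$.

Put $s=m^{1-\omega/3}$ and split $f_1$ into the fibres of size at least $s$ and the rest. For the first part, Lemma 5 with the blocks exchanged gives cost $m^3+m^4/s$, as required. By Lemma 3(a) we may now assume that all fibres of $f_1$ are smaller than $s$.

Take $J=\{1\}$ and $I=\{2\}$, and maintain $W$. Let $Q(a,x)$ be the number of $y$ with $(x,y)\in B$ and $f(a,(x,y))\in U$. Then
$$Q(a,x)=\sum_{c_2}W[a_2,c_2,x]\cdot\mathbf 1[(f_1(a_1,x),c_2)\in U].$$
For fixed $x$ this is a product of two $m\times m$ matrices, so a snapshot of all counts takes time $O(m^{1+\omega})$. Take a snapshot after every $t=\lceil m^{2\omega/3}\rceil$ changes of $B$ or $U$. There are at most $2m^2$ changes, so snapshots take total time $O(m^{3+\omega/3})$.

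For a given $a$ we obtain the $m$ current counts from the snapshot, as in (3):

- For each newly inserted $b=(x,y)$ with $f(a,b)\in U^{\rm old}$, add 1 to the count for $x$.
- For each newly removed $c$ and each $x\in F_1(a_1,c_1)$, subtract $W[a_2,c_2,x]$ from the count for $x$.

If some count is positive, try all $y$, report and remove one element, and repeat. A search takes time $O(m+ts)=O(m^{1+\omega/3})$, and there are at most $2m^2$ searches. □

Arithmetic attributes allow a smaller exponent. We call a binary table $g$ on a domain $D$ of size $d$ *sparse* if it has at most $d^{3/2}$ entries. We call it *additive* if it is given in the form
$$g(a,b)=\gamma(\varphi(a)+\psi(b)),$$
where $\varphi,\psi:D\to[d]$ and $\gamma:[d]\to D$ are partial injections. Both properties survive the addition of a condition on the result.

**Theorem 8.** *Suppose all productions have rank at most 2 and every binary table is sparse or additive. Then, for every $\varepsilon>0$, the setup problem can be solved in time $O(\|G\|+pN^{3/2+\varepsilon})$, uniformly in $k\ge1$ and in the domain sizes.*

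*Proof.* Consider one production, and let $N_0$ be the product of the domain sizes of its additive tables. The product of the remaining tables has at most $(N/N_0)^{3/2}$ entries, which can be listed in time $O(k)$ each. By Lemmas 2 and 3(b,c), it suffices to prove cost $N_0^{3/2+\varepsilon}$ for addition on a box $[d_1]\times[d_2]\times\cdots$ of size $N_0$, undefined when the sum leaves the box.

Fix a large even $L$. At most $L^2$ sides exceed $N_0^{1/L^2}$. On each such side $d$, write the numbers with $L^2$ digits in base $\mu=\lceil d^{1/L^2}\rceil$. This enlarges the box by a constant factor. Divide the operation into a constant number of parts according to the pattern of carries.

For a fixed pattern, the table of each digit is additive. Indeed, let $\kappa$ be the incoming carry. If the outgoing carry is 0, take identities for $\varphi,\psi$ and put $\gamma(x)=x+\kappa$. If it is 1, take $\varphi(a)=\psi(a)=\mu-1-a$ and $\gamma(x)=\mu-2+\kappa-x$. In both cases $\gamma$ is defined when its value lies in $[\mu]$.

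By Lemma 3(a,c) we may thus assume that the box has size $O(N_0)$ and sides at most $2N_0^{1/L^2}$. Grouping into $L$ blocks as in (1) gives $M=m^L=O(N_0^{1+1/L})$.

It remains to compute the sums (2) on $\ell\le L$ blocks. Let $H=\prod\mathbb Z_{d_i}$ and $t=\sum(d_i-1)\le\ell m$, both taken over the sides in these blocks. Write $|a|$ for the sum of the coordinates of $a$. For points of the box, $a+b=c$ holds over the integers exactly when it holds in $H$ and $|a|+|b|=|c|$, because every wrap-around strictly lowers the coordinate sum. The last equation may be tested modulo $2t+1$.

Hence the sums (2) are entries of a convolution, with one argument reflected, in the group $H\times\mathbb Z_{2t+1}$ of order $O(m^{\ell+1})$. Discrete Fourier transforms along one cyclic factor at a time compute it in $O(m^{\ell+2})$ arithmetic operations. There are $O(\log m)$ transform stages, each unitary after scaling, so $O(\log m)$ bits of precision recover the integer results exactly.

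Lemma 6 now applies with $\beta=1$, $s_J=1$ and $j=L/2$. The cost is $m^{5/2}M^{3/2}=O(N_0^{3/2+O(1/L)})$. □

For higher ranks a saving is possible without matrix multiplication. Put
$$\lambda(r)=\frac{r+3}{2}-\frac7{8r}.$$
This function is increasing, and $\lambda(r)<0.91r$ for $r\ge3$.

**Theorem 9.** *For every $r\ge3$ there is a constant $C$ such that the setup problem for grammars with productions of rank at most $r$ can be solved in time $O(\|G\|+p\,n^CN^{\lambda(r)})$.*

*Proof.* We use the queue of Lemma 2, and describe the treatment of a production of rank $r$. Smaller ranks are handled in the same way or as in Theorem 1.

Form $r$ blocks of size $m\le nN^{1/r}$. Let $a_i^t$ denote block $i$ of argument $t$, and let $B_t$ be the set of values already taken from the queue for that argument. For $0\le j\le r$, a *$j$-state* specifies

- the values $a_i^{j+1},\dots,a_i^r,c_i$ for each block $i\le j$;
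- the values $a_i^1,\dots,a_i^j$ for each block $i>j$.

It is *true* if the missing values $a_i^t$ with $i,t\le j$ can be chosen so that $a^t\in B_t$ for all $t\le j$ and $f_i(a_i^1,\dots,a_i^r)=c_i$ for all $i\le j$. The unique 0-state is true. The true $r$-states are exactly the elements of $f(B_1,\dots,B_r)$.

Take a $(j-1)$-state. Choose the values $a_i^j$ for $i>j$, and choose $a_j^j,\dots,a_j^r$ so that $c_j=f_j(a_j^1,\dots,a_j^r)$ is defined. These data determine the whole vector $a^j$ and a $j$-state. Introduce a rule: if the $(j-1)$-state is true and $a^j\in B_j$, then the $j$-state is true. Every such rule is valid. Conversely, the missing values witnessing a true $j$-state supply a rule for it with true premises. So the rules derive exactly the true states.

The number of rules at stage $j$ is at most $m$ raised to the power
$$(j-1)(r-j+2)+r+j(r-j)=(2r+3)j-2j^2-2\le\frac{(2r+3)^2}{8}-2=r\lambda(r).$$
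The number of $j$-states is $m^{2jr-2j^2+j}$, which obeys the same bound.

Keep for every rule the number of its premises not yet established, and propagate whenever some $B_t$ grows. The total time is linear in the number of rules and states [16]. Recording the first rule that derives each state lets us recover the arguments for every new result. The correctness argument of Lemma 2 is unchanged. □

We now turn to enumeration, with setup time and step time understood as in [1]. The queue may grow without bound, and operations on pointers into it have unit cost. Let $|K_i|$ be the number of nodes in the inference tree of the $i$th output word $w_i$. For a fixed underlying grammar with no empty productions and no cycles of unit productions, $|K_i|=O(|w_i|)$.

**Theorem 10.** *For every $r\ge2$ and $0<\delta\le0.4$ there are a constant $C$ and an algorithm with the following property. Given an unambiguous grammar with productions of rank at most $r$, it enumerates the language without repetition, in setup time $O(\|G\|+p\,n^CN^{r-0.4\delta})$ and $i$th step time $O(|K_i|+N^\delta)$.*

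*Proof.* Solve the setup problem by Theorem 1 or 9. Their exponents are below $r-0.16$, so this is within the bound. List the alternatives of rank 0 and 1 explicitly.

Split the attributes so that $X=X'\times X''$ and $q=|X''|$ satisfies $N^\delta/n\le q\le N^\delta$. For a production of rank at least 2, fix reachable values for all but its last two arguments in every possible way. This gives at most $N^{r-2}$ coordinatewise binary operations. Let $f=f'\times f''$ be one of them, let $Z$ be its left-hand side, and let $A,B$ be the sets of reachable values of its arguments.

For every $a',b'$ with $c'=f'(a',b')$ defined, count for all $c''$ the pairs $(a'',b'')$ satisfying
$$a'a''\in A,\qquad b'b''\in B,\qquad f''(a'',b'')=c''.$$
We use Lemma 4 with the roles of the three indices permuted. Since $\alpha<1.6$, dividing $X''$ into sufficiently many blocks gives time $n^{O(1)}q^{1.6}$. Whenever the count is positive, attach the *bucket* $(f,a',b')$ to the pair $\langle Z,c'c''\rangle$. The time per operation is
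$$n^{O(1)}(N/q)^2q^{1.6}\le n^{O(1)}N^{2-0.4\delta}.$$
In additional time $O(kNq)$, build the lists
$$\Lambda[b',a'',c'']=\{b'':b'b''\in B,\ f''(a'',b'')=c''\}.$$

To traverse a bucket, run through the $a''$ with $a'a''\in A$ and read the corresponding lists. No bucket is empty. Hence, from a cursor of constant size, we can find the next alternative of a pair, or learn that there is none, in time $O(q)$. Place the recorded minimal alternative first and skip its later occurrence. During setup, also find the second alternative of every reachable pair, if it has one. This takes time $O(pNq)$.

An acceptable tree chooses an alternative at each nonterminal node. The *index* of the node is the position of this alternative, counted from 0. Each reachable pair has a unique *minimal tree*, in which all indices are 0. It is finite because weights decrease along its branches. To *advance* a node is to give it its next alternative and to place minimal trees below it. A node is *open* if it has a next alternative and all later nonterminal nodes in preorder have index 0.

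Every nonminimal tree $K'$ arises in exactly one way by advancing an open node. That node must be the last node of positive index in $K'$, and the preceding tree is recovered by lowering this index and placing minimal trees below the node. The sum of all indices then drops by one. Thus every acceptable tree is reached from a minimal tree by a unique finite sequence of such advances.

*Initial step.* For each reachable pair of the start symbol, put a request for its minimal tree into a queue.

*Iterative step.* Take the first request, build the requested tree $K$, and output its word. For each open node of $K$, append a request to advance that node. Stop when the queue is empty.

At each node we store cursors for its current and next alternatives. A requested tree is built in time proportional to its own size, since the replaced subtree is not copied. Only the advanced node needs a new next alternative, which takes time $O(q)$. This proves the step bound. Each step adds finitely many requests, so every request is eventually served. Unambiguity excludes repeated words. □

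## 3 Examples

The first example is the grammar of the introduction, with $k$ input/output examples and intermediate values in $[1..n]$, where $n\ge3$. Addition is additive, with $\varphi(a)=\psi(a)=a-1$ and $\gamma(x)=x+2$. So is subtraction, with $\varphi(a)=n-a$, $\psi(b)=b-1$ and $\gamma(x)=n-1-x$. In both cases $\gamma$ is defined for $x\le n-2$.

Multiplication and exact division each have $\sum_{a\le n}\lfloor n/a\rfloor$ entries. For $n=3,4,5,6$ these numbers are $5,8,10,14$, and for $n\ge7$ we have $\sum_{a\le n}1/a\le\sqrt n$. So both tables are sparse, and Theorem 8 gives time $O(n^{(3/2+\varepsilon)k})$.

For $n=10$ this is $O(32^k)$, whereas the product table of addition alone has $45^k$ entries. For fixed $k$ and growing $n$, the product table has order $n^{2k}$ entries. Theorem 8 also covers the operator counter and the geometric dimension attribute of [1], whose binary tables are sums, differences and equality tests.

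The next example concerns tree automata. Take $k$ deterministic bottom-up automata with at most $n$ states over a fixed alphabet of rank at most 2. Their states are independent attributes of the grammar of all terms, and their final states give conditions on the start production. By Theorem 7, for every fixed $k\ge2$ their intersection can be tested for emptiness in time
$$O\bigl(n^{2k-\lfloor k/2\rfloor/5}\bigr).$$
A deterministic automaton can be complemented after adding one sink state. Inclusion between two such automata can therefore be decided in time $O(n^{3.8})$.

Similarly, let $A$ be a fixed finite algebra whose operations have arity at most 2. Treat $g$ given elements of $A^k$ as productions of rank 0. Theorem 1 lists the subalgebra that they generate in time $O(gk+|A|^{1.82k})$.

The last example indicates how far the exponent might be lowered. In context-free reachability we are given an edge-labelled graph and a fixed grammar in Chomsky normal form, and ask which vertices are joined by a path whose label the grammar generates. Pad the graph to $v=2^k$ vertices, named by binary strings, and regard a pair of vertices as a vector over $D=\{0,1\}^2$. Give every binary production, in every coordinate, the table
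$$(x,y)\circ(y,z)=(x,z),$$
undefined elsewhere. Each edge gives a production of rank 0 for every nonterminal that directly derives its label.

By induction on trees, the reachable pairs describe exactly the nonempty paths with derivable labels. Here $N=v^2$ and $\|G\|=O(v^2\log v)$, while $n$ and $p$ are constant. The table has $8=|D|^{3/2}$ entries, so it is sparse. An exponent below $3/2$ in Theorem 1 or Theorem 8 would thus give time $O(v^{3-\eta})$ for some $\eta>0$. To our knowledge no such algorithm is known (see [17]).

## 4 Conclusion

Independent pieces of knowledge can be combined without examining the product of their tables. For total tables of a fixed rank $r\ge2$ the product has $N^r$ entries, and the setup problem is solvable in the $0.91$th power of this number, up to factors polynomial in $n$ and the grammar size. The recent preprint [18] bounds the matrix multiplication exponent over $\mathbb C$, and hence over $\mathbb Q$, by $9/4$. With that bound, the exponent of Theorem 1 becomes $(3+\sqrt{17})/4+\varepsilon\approx1.781$, and two tree automata take time $O(n^{3.75+\varepsilon})$.

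These are asymptotic results, and the constant $C$ is large. For sufficiently sparse tables the algorithm of [1] remains faster. We minimize depth, as its setup does, and not length. Two questions remain open: whether exponent $3/2$ is attainable for arbitrary binary tables, and whether the term $N^\delta$ can be removed from the step time while the setup stays subquadratic.

## References

1. J. Bārzdiņš, U. Sarkans. Incorporating hypothetical knowledge into the process of inductive synthesis. Algorithmic Learning Theory, 1996.
2. J. Barzdins, G. Barzdins, K. Apsitis, U. Sarkans. Towards efficient inductive synthesis of expressions from input/output examples. LNAI 744, 1993, pp. 59–72.
3. X. Wang, I. Dillig, R. Singh. Synthesis of data completion scripts using finite tree automata. OOPSLA, 2017.
4. H. Comon et al. Tree Automata Techniques and Applications. 2008.
5. J. Champavère, R. Gilleron, A. Lemay, J. Niehren. Efficient inclusion checking for deterministic tree automata and XML Schemas. Information and Computation 207, 2009.
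6. J. Swernofsky, M. Wehar. On the complexity of intersecting regular, context-free, and tree languages. ICALP, 2015.
7. D. Chistikov, N. Rino. Intersecting dense automata. arXiv:2605.20421, 2026.
8. B. C. Esmer, A. Kulik, D. Marx, P. Schepper, K. Węgrzycki. Computing generalized convolutions faster than brute force. Algorithmica 86, 2024, pp. 334–366.
9. C. Brand, R. Curticapean, B. Li, K. Pratt. Faster convolutions: Yates and Strassen revisited. arXiv:2505.22410, 2025.
10. V. Strassen. The asymptotic spectrum of tensors. Journal für die reine und angewandte Mathematik 384, 1988.
11. J. H. Reif, S. R. Tate. On dynamic algorithms for algebraic problems. Journal of Algorithms 22, 1997.
12. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: fast subset convolution. STOC, 2007, pp. 67–74.
13. C. Brand, R. Curticapean, P. Kaski, B. Li, I. Orzel, T. Seppelt, J. Wang. Beyond bilinear complexity: what works and what breaks with many modes? arXiv:2602.11975, 2026.
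14. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 1972.
15. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
16. W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. Journal of Logic Programming 1, 1984.
17. D. Chistikov, R. Majumdar, P. Schepper. Subcubic certificates for CFL reachability. POPL, 2022. arXiv:2102.13095.
18. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
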